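# Bounds for the Number of Experiments in Randomized Algorithms for Causal Discovery with Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many experiments are needed to learn a causal graph on $n$ observed variables when each variable has at most $d$ observed parents and latent confounding is unrestricted. The best known bound in terms of the degree is $O(d\log^2 n)$, due to Kocaoglu, Shanmugam and Bareinboim. We show that the non-adaptive complexity is $\Theta(\min\{n,d\log n\})$, and that for $\log n\ll d\ll n/\log n$ it is
$$(1+o(1))\,\frac{d\ln n}{(\ln 2)^2}.$$
We also show that the adaptive complexity is $\Theta(d+\log n)$ and that three rounds attain it. The algorithms run in polynomial time and use only marginal independence tests. The lower bounds hold even if each experiment reveals the entire joint distribution.

## 1 Introduction

*Causal discovery* is the task of finding which variables of a system directly influence which others. Observation alone does not determine this, so one performs experiments in which some variables are randomized. Each experiment needs its own setup, and the goal is to use as few as possible.

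Formally, let $V=[n]$ be the observed variables of a structural causal model. Their direct causal relations form a directed acyclic graph (DAG) $D$, the *observable graph*. Any pair of observed variables may also share a latent parent, and the latent variables are independent. We write $\mathrm{Pa}(v)$ for the parents of $v$ in $D$, put $\mathrm{Pa}(T)=\bigcup_{v\in T}\mathrm{Pa}(v)$, and write $u\prec v$ if $u$ is a proper ancestor of $v$. A bound $1\le d<n$ on the in-degrees of $D$ is given.

An *experiment* is specified by the set $U\subseteq V$ of *free* variables. Every other variable is drawn independently from a fixed distribution, which removes all edges entering it. The outcome is the resulting joint distribution of $V$. As in [2, 12], we assume *faithfulness*: in every experiment, the conditional independences among observed variables are exactly the d-separations of the resulting graph.

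Without latent variables, $\lfloor\log_2 n\rfloor+1$ experiments identify any DAG [7], and a randomized algorithm needs only $O(\log\log n)$ in expectation [10]. For linear models, $O(\log n)$ experiments suffice even with latent variables [11]. In general, however, confounding can hide an edge unless many variables are randomized together [6].

We consider two models of randomized algorithms.

1. *Non-adaptive algorithms* choose all experiments before seeing any outcome.
2. *Adaptive algorithms* work in rounds, and may use the outcomes of earlier rounds.

Let $m_{\rm NA}(n,d)$ and $m_{\rm A}(n,d)$ be the least numbers of experiments with which such algorithms output $D$ with probability at least $2/3$, for every faithful model of in-degree at most $d$. Our objective is to determine these two functions.

### 1.1 Old and New Results

Kocaoglu, Shanmugam and Bareinboim [12] learn the observable graph with $O(d\log^2n)$ experiments when its total degree is at most $d$. They also give a deterministic algorithm with $O(\ell+\log n)$ experiments, where $\ell$ is the length of the longest directed path. Addanki et al. [2] use $O(\tau\log n+\log n)$ experiments, where $\tau$ counts certain colliders. They also prove an $\Omega(n)$ non-adaptive lower bound when no degree bound is assumed. Both $\ell$ and $\tau$ can be linear in $n$ when the in-degree is one.

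Elahi et al. [8] use $O(d\log n)$ random sets, but follow each set with a separate intervention on every free variable. Random experiments of this kind also appear in [1]. Xu and Zhang [17] treat graphs with cycles and confounders in terms of other parameters. To our knowledge, the dependence on $d$ and $n$ was open in both models.

Table 1 gives our results. The upper bounds need only a bound on the in-degree. The lower bounds use graphs of total degree at most $d$, so all the results also hold for the class studied in [12].

| Model | Range | Previous bound [12] | This paper |
|---|---|---|---|
| Non-adaptive | all $d$ | $O(d\log^2 n)$ | $\Theta(\min\{n,d\log n\})$ |
| Non-adaptive | $\log n\ll d\ll n/\log n$ | $O(d\log^2 n)$ | $(1+o(1))\,d\ln n/(\ln2)^2$ |
| Adaptive | all $d$ | $O(d\log^2 n)$ | $\Theta(d+\log n)$, in three rounds |

*Table 1. The number of experiments needed to learn the observable graph.*

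We do not determine the leading constant for $d=O(\log n)$ or the complexity of two-round algorithms. We also do not treat the separate problem of locating the latent variables.

For $v\in U$, let $A_U(v)$ be the set of $u\notin U$ that have a directed path to $v$ whose other vertices are all free. A randomized variable has no parents. By faithfulness, $A_U(v)$ is therefore the set of randomized variables that are not independent of $v$. Our algorithms use nothing but these sets. Call $U$ *good* for $v$ if it contains $v$ and no parent of $v$. In that case $A_U(v)=\mathrm{Pa}(v)$.

Our starting point is the analysis of group testing by Bshouty, Haddad and Haddad-Zaknoon [4]. They first condition on the columns of the defective items, which fixes the good tests, and only then take a union bound over the other items. They also show that the uniform transversal design has constant $1/(\ln2)^2$, against $e$ for independent entries. We use that design and that conditioning, with the parents of each vertex in the role of the defective items. Here the conditioning saves a factor of two, and the resulting constant is optimal among all designs. Our adaptive algorithm uses a constant number of blocks of the same design, and extracts information from the experiments that are not good.

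For the lower bounds, call an edge $u\to v$ with $v\in U$ *dormant* in the experiment $U$ if $u$ has no parent in $D$ and one of the following holds:

- $u\in U$;
- there is $w\in U$ with $u\to w\to v$.

All other edges entering $U$ are *active*. Lemma 12 in the appendix constructs, for every DAG $D$, a faithful model whose outcome in an experiment $U$ depends only on $U$ and the set of active edges. All our lower bounds use these models.

## 2 The Non-Adaptive Model

In this section all experiments are chosen in advance. We prove:

**Theorem 1.** *We have $m_{\rm NA}(n,d)=\Theta(\min\{n,d\log n\})$. If $d/\ln n\to\infty$ and $(d\ln n)/n\to0$, then*
$$m_{\rm NA}(n,d)=(1+o(1))\frac{d\ln n}{(\ln 2)^2}.$$

Lemma 1 gives the upper bound, and Lemma 3 shows that its constant is optimal. The argument of Lemma 3 needs $d$ to be large compared with $\ln n$. Lemmas 4 and 5 handle smaller $d$.

To *run* a coloring of $V$ with $q$ colors means to perform $q$ experiments, each leaving one color class free. Running independent uniform colorings is the uniform transversal design of [4].

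**Lemma 1.** *Let $q=\lceil 1/(1-2^{-1/d})\rceil$, $0<s\le1$, $0<\delta<1$, and*
$$\ell=\left\lceil\frac{(1+s)\ln n+\ln(1/\delta)}{\ln\big(2/(1+q^{-s})\big)}\right\rceil .$$
*Running $\ell$ independent uniform $q$-colorings determines $D$, in polynomial time, with probability at least $1-\delta$. In particular, $m_{\rm NA}(n,d)=O(d\log n)$, and $m_{\rm NA}(n,d)\le(1+o(1))\,d\ln n/(\ln2)^2$ as $d\to\infty$.*

*Proof.* Start with all ordered pairs of distinct vertices. Eliminate $(u,v)$ if some experiment $U$ has $v\in U$, $u\notin U$ and $u\notin A_U(v)$. Output the remaining pairs. An edge of $D$ is never eliminated.

Fix $v$, and let $G$ be the number of colorings in which the class of $v$ is good for $v$. Then $G$ is binomial with $\ell$ trials and success probability at least $(1-1/q)^d\ge1/2$.

Condition on the colors of $v$ and its parents. A non-parent survives only if it has the color of $v$ in all these $G$ colorings, which has probability $q^{-G}$. So the probability that some non-parent of $v$ survives is at most
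$$\mathbf E\big[\min\{1,nq^{-G}\}\big]\le \mathbf E\big[(nq^{-G})^s\big]\le n^s\left(\frac{1+q^{-s}}2\right)^{\ell}\le\frac\delta n .$$
A union bound over $v$ proves the first claim.

The number of experiments is $q\ell$, and $2\le q\le d/\ln2+2$. Take $\delta=1/3$. The choice $s=1$ gives $O(d\log n)$. For $d\to\infty$ take $s=(\ln q)^{-1/2}$, so that both $s$ and $q^{-s}$ tend to zero. ∎

We turn to lower bounds. A *frame* has three disjoint kinds of vertices: targets, sources and middle vertices. Each target $v$ has its own source $u_v$ and a set $N(v)$ of middle vertices. The edges are $u_v\to w$ and $w\to v$ for $w\in N(v)$. Any remaining vertices are isolated. The additional edge $u_v\to v$ is called the *shortcut* of $v$.

Given experiments $U_1,\dots,U_m$, put $X_v=\{j:v\in U_j\}$. A target $v$ is *masked* if
$$X_v\subseteq\bigcup_{w\in N(v)}X_w .$$

**Lemma 2.** *Suppose that a distribution on frames has the following property for every fixed sequence of $m$ experiments. With probability at least $0.9$, some target is masked and the frame with all its shortcuts has total degree at most $d$. Then $m_{\rm NA}(n,d)>m$.*

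*Proof.* Draw a frame, add each shortcut by an independent fair coin, and use the model of Lemma 12. Fix the random choices of the algorithm.

The shortcut of a masked target is active in none of the experiments. It does not affect whether other edges are active, because its head has no children and it lies on no path of length two. So both values of its coin give the same outcomes.

Hence, with probability at least $0.45$, the graph satisfies the degree bound and the algorithm errs. For a valid algorithm this probability is at most $1/3$. ∎

The use of Harris' inequality in the next proof follows the lower bounds for group testing in [3, 5, 13].

**Lemma 3.** *For every $0<\lambda<1/2$ there is $\eta>0$ such that, for large $n$ and $\eta^{-1}\ln n\le d\le\eta n/\ln n$,*
$$m_{\rm NA}(n,d)>(1-\lambda)^4\frac{d\ln n}{(\ln2)^2}.$$

*Proof.* Put $\gamma=\lambda/6$, $\rho=(1-\lambda)d/n$ and $\sigma=(1-\lambda)\rho$. Independently make each vertex a target with probability $\gamma$, a spare vertex with probability $2\gamma$, and a middle vertex with probability $1-\lambda/2$. Give each target a different spare vertex as its source. If there are too few spare vertices, which has probability $o(1)$, take the empty frame. Put each middle vertex in each $N(v)$ independently with probability $\rho$.

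A target $v$ and its source have degree at most $|N(v)|+1$, and $\mathbf E|N(v)|\le(1-\lambda)d$. With probability $1-o(1)$ there are at most $2\gamma n$ targets. The degree of a middle vertex is then twice a binomial variable of mean at most $d/6$. By the Chernoff bound, all degrees are at most $d$ except with probability $o(1)+ne^{-\Omega(\lambda^2d)}$. This is $o(1)$ when $\eta$ is small.

Fix $m\le(1-\lambda)^4d\ln n/(\ln2)^2$ experiments, and note that $m\le3\eta n$. Define
$$\mathrm{cost}(v)=-\sum_{j\in X_v}\ln\big(1-e^{-\sigma|U_j|}\big).$$
By Lemma 10(c),
$$\sum_{v\in V}\mathrm{cost}(v)=-\sum_{j:\,U_j\neq\emptyset}|U_j|\ln\big(1-e^{-\sigma|U_j|}\big)\le\frac{m(\ln2)^2}{\sigma}\le(1-\lambda)^2n\ln n .$$
So at least $\lambda n$ vertices have cost at most $(1-\lambda)\ln n$. Call them *cheap*. They are determined by the experiments alone, so with probability $1-o(1)$ at least $\lambda\gamma n/2$ of them are targets.

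Call $U_j$ *skewed* if fewer than $(1-\lambda)|U_j|$ of its members are middle vertices. By Lemma 10(a), this has probability at most $e^{-\lambda^2|U_j|/2}$. The expected total size of the skewed experiments is thus at most
$$m\max_{x\ge0}xe^{-\lambda^2x/2}\le 3\eta n/\lambda^2 .$$
For small $\eta$, Markov's inequality shows that this total size is at most $\lambda\gamma n/4$ with probability at least $0.95$.

Condition on a choice of roles for which at least $\lambda\gamma n/4$ cheap targets lie in no skewed experiment. Let $v$ be such a target. For $j\in X_v$, the event $N(v)\cap U_j\ne\emptyset$ is increasing in $N(v)$ and has probability at least $1-e^{-\sigma|U_j|}$. By Lemma 10(b),
$$\Pr[v\text{ is masked}]\ge e^{-\mathrm{cost}(v)}\ge n^{\lambda-1}.$$
The sets $N(v)$ are independent, so the probability that no target is masked is at most $\exp(-\lambda\gamma n^{\lambda}/4)=o(1)$. Lemma 2 now applies. ∎

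For small $d$, some of the random sets $N(v)$ above would violate the degree bound. We replace Harris' inequality by a covering inequality for a fixed number of sets. Its proof uses conditionally independent copies, a device from the entropy approaches to Sidorenko's conjecture [15] and the sunflower lemma [16].

**Lemma 4.** *Let $k\ge1$, and let $X_0,\dots,X_{3k}$ be independent samples from any distribution $\mu$ on subsets of $[m]$. Then*
$$\Pr[X_0\subseteq X_1\cup\dots\cup X_{3k}]\ge e^{-3.5m/k}.$$

*Proof.* We construct another joint law $Q$ of $X_0,\dots,X_{3k}$, with all marginals equal to $\mu$, under which the inclusion always holds. If $P$ is the probability in the statement, data processing for relative entropy gives
$$\ln\frac1P\le \mathrm{KL}\big(Q\,\|\,\mu^{\otimes(3k+1)}\big)=\sum_{i=1}^{3k}I(X_i;X_0,\dots,X_{i-1}).\tag{1}$$
All entropies are in nats, and $h$ is the binary entropy function.

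Put $a=m/k$, $W_i=X_0\setminus(X_1\cup\dots\cup X_i)$ and $w_i=\mathbf E|W_i|$. Take $X_0,\dots,X_k$ independent. They contribute nothing to (1). Also $w_k\le a$, because $p(1-p)^k\le1/k$ for $p\in[0,1]$.

Now let $i>k$, and write $W=W_{i-1}$ and $w=w_{i-1}$. If $w=0$, draw $X_i$ independently. Otherwise set
$$t=\min\Big\{1,\frac1k\sqrt{a/w}\Big\},$$
and form $S$ by keeping each element of $W$ independently with probability $t$. Given $S$, draw a fresh pair $(X',W')$ from the conditional law of $(X_0,W)$ given $S$. Put $X_i=X'$.

The triple $(X',W',S)$ has the same law as $(X_0,W,S)$. So $X_i$ has law $\mu$, $S\subseteq W\cap W'$, and $W'\subseteq X_i$. With $z=\mathbf E|W\cap W'|$, this gives
$$tw\le z\le w-w_i.\tag{2}$$

If $t=1$, then $w_i=0$. Otherwise
$$\sqrt{w_i}\le(1-t/2)\sqrt w=\sqrt w-\frac{\sqrt a}{2k}.$$
Hence $w_{3k}=0$, and the inclusion holds under $Q$.

It remains to bound (1). The sequence $(X_0,\dots,X_{i-1}),\,W,\,S,\,W',\,X'$ is a Markov chain. Therefore
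$$\begin{aligned}I(X_i;X_0,\dots,X_{i-1})\le I(W;W')&=I(W;S)-I(W;S\mid W')\\&=H(S)-H(S\mid W)-H(S\mid W')+H(S\mid W,W').\end{aligned}$$
We have $H(S\mid W)=H(S\mid W')=w\,h(t)\ge tw\ln(1/t)$. Subadditivity of entropy, concavity of $h$, and $h(p)\le p\ln(e/p)$ give
$$H(S)\le m\,h(tw/m)\le tw\ln\frac{em}{tw}.$$
Since $S\subseteq W\cap W'$, we also have $H(S\mid W,W')\le z\ln 2\le z$. Using $tm/w\le(a/w)^{3/2}$, $w\le a$ and (2), we get
$$I(W;W')\le tw\ln\frac{etm}{w}+z\le(w-w_i)\Big(2+\frac32\ln\frac aw\Big)\le\int_{w_i}^{w_{i-1}}\Big(2+\frac32\ln\frac ax\Big)dx .$$
So the sum in (1) is at most $\int_0^a\big(2+\frac32\ln\frac ax\big)dx=3.5a$. ∎

**Lemma 5.** *Let $n$ be large, $4\le d\le\sqrt n$ and $k=\lfloor(d-1)/3\rfloor$. Then $m_{\rm NA}(n,d)>(k\ln n)/14$.*

*Proof.* Build a frame in $g=\lfloor n/(2d+2)\rfloor$ steps. In each step, let $R$ be the set of unused vertices. Choose a uniform target $v\in R$, a uniform $3k$-subset $N(v)$ of $R\setminus\{v\}$, and one more unused vertex as the source. Then $|R|\ge n/2$ at every step, and all degrees, with shortcuts, are at most $d$.

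Fix $m\le(k\ln n)/14$ experiments. We can generate a step by drawing $v,w_1,\dots,w_{3k}$ independently and uniformly from $R$, and extending $\{w_1,\dots,w_{3k}\}\setminus\{v\}$ at random to a $3k$-subset of $R\setminus\{v\}$.

By Lemma 4, $X_v\subseteq\bigcup_iX_{w_i}$ with probability at least $n^{-1/4}$. Some $w_i$ equals $v$ with probability at most $2d/n$. So, given the earlier steps, the new target is masked with probability at least $n^{-1/4}-2n^{-1/2}$. Since $g=\Omega(\sqrt n)$, some target is masked with probability $1-o(1)$. Apply Lemma 2. ∎

*Proof of Theorem 1.* The $n$ experiments $U=\{v\}$ determine $D$. Together with Lemma 1, this gives the upper bounds. The leading constant follows from Lemma 3 by letting $\lambda\to0$.

For the order of the lower bound, fix $\lambda=1/4$ and the corresponding $\eta$. Use Lemma 9 below for $d\le3$, Lemma 5 for $4\le d\le\sqrt n$, and Lemma 3 for $\sqrt n\le d\le\eta n/\ln n$. For larger $d$, monotonicity in $d$ gives $\Omega(n)$. ∎

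## 3 The Adaptive Model

In this section later experiments may depend on earlier outcomes. We prove:

**Theorem 2.** *We have $m_{\rm A}(n,d)=\Theta(d+\log n)$. The upper bound is attained by a polynomial-time algorithm with three rounds. It never outputs a wrong graph, and it reports failure with probability $O(1/n)$.*

The first two rounds find a superset of each parent set. The third runs a coloring in which every vertex has a different color from all its candidate parents. Some candidate sets may be much larger than $d+\log n$, and the main task is to show that $O(d+\log n)$ colors still suffice. Lemmas 6–8 analyze the algorithm, and Lemma 9 gives the lower bound.

For the upper bound we may increase $d$. So assume $d\ge\max\{2,\ln n\}$; we must then use $O(d)$ experiments. Put $q=128d$.

For a coloring $f:V\to\mathbb Z_q$, let $A_f(v)=A_U(v)$, where $U$ is the class of $v$. Let $K_f(v)$ consist of $v$ and all vertices with a directed path to $v$ inside that class. Thus $A_f(v)$ is the set of members of $\mathrm{Pa}(K_f(v))$ outside the class.

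Let $k_j=2^{2^j}$, and let $J$ be the least index with $k_J\ge8d$. Put $s_{-1}=2d$, and for $0\le j<J$ put
$$\kappa_j=\min\{k_j^2,8d\},\qquad s_j=\left\lceil\frac{3d+2\kappa_j\ln(d+1)}{\ln k_j}\right\rceil .$$

**Round 1.** Label the vertices by distinct strings of $\lceil\log_2n\rceil$ bits. For each position and each bit value, perform the experiment whose free variables have that value in that position. Every edge $u\to v$ has $u\in A_U(v)$ in one of these experiments, and $u\in A_U(v)$ always implies $u\prec v$. So a transitive closure gives the relation $\prec$. This step is from [12].

In the same round, start four independent *trials*. In each trial, run a uniform coloring $b:V\to\mathbb Z_q$. Let $a_0(v)$ and $a_1(v)$ be the two lowest base-$q$ digits of $|A_b(v)|$.

**Round 2.** In each trial, draw a fresh uniform coloring $c$, and run $c$, $c+a_0$ and $c+a_1$, with addition modulo $q$. Report failure if $|A_b(v)|\ge q^2$ for some $v$. Let $\mathcal F=\{b,c,c+a_0,c+a_1\}$, and compute
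$$C(v)=\bigcup_{f\in\mathcal F}A_f(v)\ \cup\ \{u\prec v:\ b(u)=b(v),\ A_b(u)=A_b(v)\}.$$
Let $C^*(v)$ be the intersection of the sets $C(v)$ from the four trials.

**Round 3.** Put $R_{-1}=V$. For $j=-1,\dots,J-1$, define
$$L_j=\{v\in R_j:\ |C^*(v)\cap R_j|\le s_j\},\qquad R_{j+1}=R_j\setminus L_j .$$
Report failure if $R_J\ne\emptyset$. Otherwise give each $L_j$ its own palette of $s_j+1$ colors. Color $L_j$ greedily in an order extending $\prec$, so that each $v$ differs from all members of $C^*(v)\cap L_j$. This is possible because $C^*(v)$ consists of ancestors of $v$. Run this coloring, and output $A_U(v)$ as the parent set of $v$, where $U$ is the class of $v$.

For the analysis, define in each trial the set $T(v)=\bigcup_{f\in\mathcal F}K_f(v)$. The algorithm does not know this set.

**Lemma 6.** *If Round 2 does not report failure, then in each trial*
$$\mathrm{Pa}(v)\subseteq C(v)\subseteq\mathrm{Pa}(T(v)).$$
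*In particular, any graph that the algorithm outputs is $D$.*

*Proof.* Let $u$ be a parent of $v$. If $f(u)\ne f(v)$ for some $f\in\mathcal F$, then $u\in A_f(v)$. Otherwise $u$ and $v$ agree in $c$, $c+a_0$ and $c+a_1$, so $|A_b(u)|=|A_b(v)|$. They also agree in $b$, so $K_b(u)\subseteq K_b(v)$ and $A_b(u)\subseteq A_b(v)$. Hence $A_b(u)=A_b(v)$, and $u\in C(v)$.

For the second inclusion, we already have $A_f(v)\subseteq\mathrm{Pa}(T(v))$. Let $u\prec v$ satisfy $b(u)=b(v)$ and $A_b(u)=A_b(v)$, and take a directed path from $u$ to $v$. Suppose it leaves the class of $v$. Its last vertex $x$ outside the class lies in $A_b(v)=A_b(u)$. Then $u\prec x\prec u$, which is impossible. So the path lies in $K_b(v)$, and $u\in\mathrm{Pa}(T(v))$.

By the first inclusion, the coloring of Round 3 separates every vertex from its parents. Each class is therefore good for all its members. ∎

Put $Y_f(v)=\bigcup_{p\in\mathrm{Pa}(v)}K_f(p)$. This set depends only on the colors of the proper ancestors of $v$, and
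$$K_f(v)\setminus\{v\}\subseteq\{w\in Y_f(v):f(w)=f(v)\}.\tag{3}$$
Let $\mathcal E$ be the event that $|Y_f(v)|<2d$ for all $v$ and all sixteen colorings $f$ of the four trials. On $\mathcal E$ we have $|K_f(v)|\le2d$. Hence $|T(v)|\le8d$ and $|A_b(v)|\le2d^2<q^2$.

Let $B_j$ be the set of vertices $v$ such that $|T(v)|>k_j$ in all four trials.

**Lemma 7.** *We have $\Pr[\overline{\mathcal E}]\le16/n^2$. Moreover, for every $j\ge0$ and every fixed $Z\subseteq V$,*
$$\Pr[\mathcal E\text{ and }Z\subseteq B_j]\le(16k_j)^{-4|Z|}.$$

*Proof.* Each of the sixteen colorings is uniform. For $c+a_0$ and $c+a_1$, this follows by conditioning on $b$.

Fix $f$ and $v$, and explore $Y_f(v)$ with a list that starts as $\mathrm{Pa}(v)$. Process the listed vertices in order. For each one, scan its at most $d$ parents, and append those that have its color and are not yet listed. If $|Y_f(v)|\ge2d$, at least $d$ vertices are appended. Stop at the $d$-th.

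At that point at most $2d$ vertices have been processed. Give each of them $d$ slots, one per possible parent. The positions of the $d$ additions among the $2d^2$ slots determine the added vertices and the vertices that added them. Each choice of positions requires $d$ color equalities, each tying a new vertex to an earlier one. Hence
$$\Pr[|Y_f(v)|\ge2d]\le\binom{2d^2}{d}q^{-d}\le\Big(\frac{2e}{128}\Big)^d\le e^{-3d}\le n^{-3}.$$
A union bound proves the first claim.

For the second claim, reveal the vertices in a topological order of $D$. At $v$, reveal $b(v)$ and $c(v)$ in all trials. The digits $a_0(w),a_1(w)$ depend only on the values of $b$ at $w$ and its ancestors. So just before $v$ is revealed, all colors of earlier vertices are known, and so are the sets $Y_f(v)$. Given this past, each $f(v)$ is uniform, and the four trials are independent.

Suppose all sixteen sets $Y_f(v)$ have size less than $2d$. By (3), in each trial the conditional expectation of $|T(v)|-1$ is at most $4\cdot2d/q=1/16$. By Markov's inequality, $|T(v)|>k_j$ has conditional probability at most $1/(16k_j)$.

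Thus the event that all the sets $Y_f(v)$ have size less than $2d$ and $v\in B_j$ has probability at most $(16k_j)^{-4}$, given any past. This event is determined once $v$ is revealed. Multiplying over $v\in Z$ proves the claim. ∎

**Lemma 8.** *The algorithm performs $O(d)$ experiments and reports failure with probability at most $(16+J)/n^2$.*

*Proof.* Rounds 1 and 2 use $2\lceil\log_2n\rceil+16q=O(d)$ experiments. Round 3 uses at most $\sum_j(s_j+1)$.

The numbers $1/\ln k_j$ halve at each step, so $\sum_j3d/\ln k_j=O(d)$. It remains to bound $\sum_j\kappa_j\ln(d+1)/\ln k_j$. The indices with $k_j\le d^{1/4}$ have $\kappa_j\le\sqrt d$ and contribute $O(\sqrt d\log d)$. Over the other indices, $\sum_j1/\ln k_j\le8/\ln d$ and $\kappa_j\le8d$, so they contribute $O(d)$. Rounding adds $O(J)=O(\log\log(8d))$.

Call a set $T\subseteq V$ *rooted* if one of its vertices can be reached from all the others by directed paths inside $T$. Each $T(v)$ is rooted. A rooted set of size at most $\kappa$ is described by its root and a depth-first traversal padded to $2\kappa$ moves. Each move either goes to one of at most $d$ parents or goes back. So there are at most $n(d+1)^{2\kappa}$ such sets.

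Fix $0\le j<J$ and a rooted set $T$ with $|T|\le\kappa_j$. Then $|\mathrm{Pa}(T)|\le k_j^2d$, and $s_j\ge d/k_j$. By Lemma 7 and a union bound over the $s_j$-subsets of $\mathrm{Pa}(T)$,
$$\Pr\big[\mathcal E\text{ and }|\mathrm{Pa}(T)\cap B_j|\ge s_j\big]\le\left(\frac{e\,k_j^2d}{s_j(16k_j)^4}\right)^{s_j}\le k_j^{-s_j}\le n^{-3}(d+1)^{-2\kappa_j}.$$
So, except with probability $(16+J)/n^2$, the event $\mathcal E$ holds and
$$|\mathrm{Pa}(T)\cap B_j|<s_j\quad\text{for all }0\le j<J\text{ and all rooted }T\text{ with }|T|\le\kappa_j.\tag{4}$$

Assume this. Then Round 2 does not fail. We show by induction that $R_j\subseteq B_j$ for $0\le j\le J$.

If $v\notin B_0$, then $|T(v)|\le2$ in some trial. Lemma 6 gives $|C^*(v)|\le2d$, so $v\notin R_0$.

Now suppose $R_j\subseteq B_j$, and let $v\in R_j\setminus B_{j+1}$. In some trial $|T(v)|\le k_{j+1}=k_j^2$, and hence $|T(v)|\le\kappa_j$. By Lemma 6 and (4),
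$$|C^*(v)\cap R_j|\le|\mathrm{Pa}(T(v))\cap B_j|<s_j .$$
So $v\notin R_{j+1}$, which completes the induction.

Finally, $B_J$ is empty because $k_J\ge8d$. Hence $R_J$ is empty, and Round 3 does not fail. ∎

The next lemma gives the matching lower bound and completes the proof of Theorem 2.

**Lemma 9.** *We have*
$$m_{\rm A}(n,d)\ge\max\Big\{\frac{d-1}3,\ \log_2\frac n{14}\Big\}.$$

*Proof.* Consider an algorithm that uses $m$ experiments.

For the first bound assume $d\ge2$, and put $u=d+1$. Let $D_0$ have the edges $u\to i$ for $i\in[d]$ and $i\to j$ for $1\le i<j\le d$. For $2\le i\le d$, let $D_i$ be $D_0$ without the edge $u\to i$.

If $u\in U$ or $U\cap[d]=\emptyset$, no edge out of $u$ is active in any of these graphs. Otherwise let $i^*=\min(U\cap[d])$. The only active edge out of $u$ is then $u\to i^*$, both in $D_0$ and in every $D_i$ with $i\neq i^*$. So each experiment distinguishes $D_0$ from at most one $D_i$.

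For each fixed random string, the run on $D_0$ therefore coincides with the runs on all but at most $m$ of the $D_i$. For a uniformly random $i$, the algorithm outputs $D_0$ on $D_i$ with probability at least $2/3-m/(d-1)$. This must be at most $1/3$, so $m\ge(d-1)/3$.

For the second bound, let $k=\lfloor n/4\rfloor$ and $t=n-2k\ge n/2$. Let $N_k$ be the number of graphs on $V$ that consist of $k$ vertex-disjoint directed edges. Then $N_{k+1}=N_k\,t(t-1)/(k+1)$. Fix a random string for which the algorithm is correct on at least $2N_k/3$ of these $N_k$ graphs.

Let $D$ be a graph on which it is correct. Group the $t$ isolated vertices of $D$ by the experiments in which they are free during the run on $D$. There are at most $2^m$ groups, so at least $t(t2^{-m}-1)$ ordered pairs $(x,y)$ of distinct vertices lie in a common group. An added edge $x\to y$ is active in none of these experiments. Hence the algorithm still outputs $D$ on the enlarged graph.

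The enlarged graphs obtained from different triples $(D,x,y)$ are distinct, since the output of the algorithm recovers $D$. Therefore
$$\frac23N_k\,t(t2^{-m}-1)\le N_k\frac{t(t-1)}{k+1}\le4tN_k .$$
This gives $t2^{-m}\le7$, and so $2^m\ge n/14$. ∎

## Appendix A. Preliminaries

This appendix collects standard facts and constructs the models used in the lower bounds.

**Lemma 10.**

(a) *(Hoeffding.) If $X$ is a sum of $r$ independent indicators, then $\Pr[X\le\mathbf E X-\varepsilon r]\le e^{-2\varepsilon^2r}$.*

(b) *(Harris [9].) For increasing events $E_1,\dots,E_r$ determined by independent bits, $\Pr[\bigcap_iE_i]\ge\prod_i\Pr[E_i]$.*

(c) *For $x>0$, $-x\ln(1-e^{-x})\le(\ln2)^2$.*

(d) *([14].) A linear Gaussian model on a fixed DAG, with independent unit-variance errors, is faithful to that DAG for all edge weights outside a set of Lebesgue measure zero.*

For (c), put $y=e^{-x}$. The function $\ln y\,\ln(1-y)$ is symmetric about $1/2$, and its derivative has the sign of $(1-y)\ln(1-y)-y\ln y$. The latter is concave on $[0,1/2]$ and vanishes at both ends, so the maximum is at $y=1/2$. Part (d) is usually stated with the error variances as further parameters. Rescaling the variables gives the form above.

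**Lemma 11.** *Consider the graph of an experiment $U$ in a model where every two observed variables share a latent parent. Its d-separations among observed variables are determined by $U$ and the sets $A_U(v)$, $v\in U$.*

*Proof.* It suffices to consider two vertices $x\ne y$ and a conditioning set $\Gamma\subseteq V\setminus\{x,y\}$. Put $U'=(\Gamma\cup\{x,y\})\cap U$. We claim that $x$ and $y$ are d-connected given $\Gamma$ if and only if both lie in $U'\cup\bigcup_{z\in U'}A_U(z)$.

Suppose they are d-connected and $x\notin U$. An open path must leave $x$ by an outgoing edge. Follow it while its edges point forward. We reach either $y$ or a collider that is in $\Gamma$ or has a descendant in $\Gamma$. Only free vertices have incoming edges, so $x\in A_U(z)$ for some $z\in U'$. The same argument applies to $y$.

Conversely, take directed paths from $x$ and from $y$ to $U'$, possibly of length zero, and stop them at their first vertices $x'$ and $y'$ in $U'$. If $x'=y$ or $y'=x$, we have an open directed path. Otherwise join the two paths, directly if $x'=y'$ and through the latent parent of $x'$ and $y'$ if not. On the resulting walk every collider is in $\Gamma$ and no other vertex is. This is the standard walk criterion for d-connection. ∎

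The next construction uses latent variables to switch an edge off, in the spirit of the examples in [6].

**Lemma 12.** *For every DAG $D$ on $[n]$ there is a faithful model $M(D)$ with observable graph $D$, such that the following holds. If $D$ and $D'$ have the same active edges in an experiment $U$, then $M(D)$ and $M(D')$ have the same outcome in $U$.*

*Proof.* The value of $v$ is a vector in $\mathbb R^n$. It consists of a main coordinate $Z_v$ and a flag $F_{vw}$ for each $w\neq v$. A randomized variable is a standard Gaussian vector. The latent parent of the pair $\{u,v\}$ is a triple $(L_{uv},L_{vu},G_{\{u,v\}})$ of independent standard Gaussians.

A free variable $u$ sets $F_{uv}=L_{uv}$ for all $v\ne u$. Almost surely, then, $F_{uv}=L_{uv}$ if and only if $u$ is free. A child $v$ of $u$ has access to both numbers. So the mechanism of $v$ can tell which of its parents are free, and hence which edges entering $v$ are active. A free variable $v$ sets
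$$Z_v=\sum_{u\to v\text{ active}}\beta_{uv}Z_u+\sum_{u\ne v}\gamma_{uv}G_{\{u,v\}}+\xi_v ,$$
where the $\xi_v$ are independent standard Gaussians. The weights $\beta_{uv}$ and $\gamma_{uv}$ are the same for all $D$.

In every experiment, the flags are independent standard Gaussians, independent of the main coordinates. The main coordinates follow a linear Gaussian model determined by $U$ and the active edges. This proves the claim about outcomes.

There are finitely many such linear models. By Lemma 10(d), we can choose nonzero weights that make all of them faithful to their graphs. Every edge $u\to v$ of $D$ is active when $U=\{v\}$, so the observable graph is $D$.

By Lemma 11, it remains to check that deleting the dormant edges changes no set $A_U(v)$. Let $u\in A_U(v)$, and take a longest directed path from $u$ to $v$ whose other vertices are free. Every edge after the first is active, because its tail has a parent in $D$. If the first edge $u\to x$ were dormant, there would be a free $w$ with $u\to w\to x$, and the path could be lengthened. So the whole path is active. ∎
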